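\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Br}{\mathcal{B}_{\rm r}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tact}{T_{\rm act}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\allowdisplaybreaks[3]

\title{Exponential, Linear, and Time-Uniform Tracking Bounds for Decentralized Frequency Containment Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

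\begin{document}

\maketitle

\begin{abstract}
This paper studies how closely the decentralized control barrier function (CBF) filter of Ajeyemi and Dall'Anese follows its centralized counterpart over long horizons. The available bound grows exponentially with the activation time of the filter. It also requires small gains, time-scale separation, and a compact set known to contain the trajectories. We use the same linear network model, without power limits. We assume bounded loads that are Lipschitz up to finitely many steps, and estimation errors smaller than half the width of the CBF constraint. In this setting we remove the three requirements and identify an explicit threshold $a_\star$ for the barrier slope $a$. For $a>a_\star$, the exponential factor is replaced by a linear one. If, in addition, the frequency-divider matrix has full row rank and the estimation error has a bounded integral, then the bound is uniform in time, even when the filter never disengages. Two constructions show that these regimes are real. Without the rank condition, linear drift can occur. For every ratio $a/a_\star<1$, some network amplifies initial errors exponentially, at a rate of at least two thirds of the one in our upper bound.
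\end{abstract}

\section{Introduction}

After a power imbalance, the frequencies of a transmission system may leave their admissible band before primary control has taken effect. Grid-following (GFL) inverters can counter such excursions by correcting their active power. Control barrier functions (CBFs)~\cite{ames} define a smallest such correction through a quadratic program (QP), whose data are the state and the loads of the whole network.

Ajeyemi and Dall'Anese~\cite{source} replace this \emph{ideal filter} by a \emph{dynamic filter} with time constant $\epsilon$, which runs at each inverter on local measurements. Their main result~\cite[Prop.~6]{source} bounds the distance $E_x(t)$ between the two resulting state trajectories. It has the form
\begin{equation}
 E_x(t)\leq C\,\e^{\zeta\Tact(t)}\bigl(\e^{-\gamma_At}E_x(0)+\epsilon+\overline\eta\bigr),
 \label{eq:old}
\end{equation}
where $\overline\eta$ bounds the estimation error, $\Tact(t)$ is the time during which the ideal correction is nonzero, and $\zeta,\gamma_A>0$. The result assumes an upper limit on the filter gains, an upper limit on $\epsilon$, and Lipschitz loads. Its constant depends on a compact set that is assumed to contain the trajectories.

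Even with exact measurements, \eqref{eq:old} is informative only for activation times of order $\log(1/\epsilon)$. It therefore says little about sustained imbalances, or about loads that engage the filter again and again. This paper determines how the factor $\e^{\zeta\Tact}$ can be improved, leaving both the model and the filter unchanged.

\emph{Connections to the literature}.
Barrier-based frequency controllers with stability guarantees were designed in~\cite{zhang}. A bound of the form~\eqref{eq:old} first appeared in~\cite[Thm.~1]{local}, for separable QPs. Stability of linear systems under ideal CBF filters is studied in~\cite{mestres} for one constraint, and in~\cite{mousavi} for several linearly independent active constraints, using strict and non-strict common quadratic Lyapunov functions. For one constraint of full relative degree, \cite{lawan} characterizes strict certificates by positive realness. Our Lemma~\ref{lem:dissipation} is an explicit certificate of this general kind. In a power network the certificate cannot be strict, because two independent active constraints leave an angle direction undamped. Contraction arguments then give no time-uniform bound.

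Proximal gradient flows are known to converge for every step size~\cite{gokhale}. To remove the gain condition we combine the metric used by He for linear variational inequalities~\cite{he} with the moving-set argument of~\cite[Lem.~1, Prop.~5]{source}. Our time-uniform bound is modeled on the Lipschitz continuity, in the supremum norm, of polyhedral Skorokhod maps and play operators~\cite{dupuis,krejcibook,krejci}. From that literature we borrow a Lyapunov function given by a maximum of squared projections with widely separated offsets. Those results concern rate-independent systems, whereas here the undamped directions are coupled to swing and governor dynamics.

\emph{Contributions}. The results concern the linear model of~\cite{source} without power limits. They assume bounded loads and estimation errors below half the width of the CBF constraint. The tracking bounds also assume loads that are Lipschitz up to finitely many steps.

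\noindent\emph{(c1)} For all positive filter gains and every barrier slope $a>0$, the closed loop is bounded uniformly in time and over any bounded range of $\epsilon$. Starting within the limits, the frequency violation is at most $\overline\eta/a+C\epsilon$ for all time.

\noindent\emph{(c2)} We give a threshold $a_\star$, computed from one eigenvalue of the network data. For $a>a_\star$, the factor $\e^{\zeta\Tact}$ is replaced by $1+\Tact$. For $a\leq a_\star$, we obtain an explicit exponent that vanishes quadratically as $a\uparrow a_\star$.

\noindent\emph{(c3)} For $a>a_\star$, the dependence on time disappears when the frequency-divider matrix has full row rank and the estimation error has a bounded integral. The same is true at any rank for a constant post-contingency load and exact measurements.

\noindent\emph{(c4)} Over the class of all networks, the linear factor cannot be improved and $a_\star$ cannot be replaced by any smaller multiple of itself. Below the threshold, the exponent governing the amplification of initial errors is optimal up to a factor $3/2$, and asymptotically optimal as $a/a_\star\uparrow1$.

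Section~\ref{sec:model} states the problem, and Section~\ref{sec:filters} recalls the two filters. The upper bounds are in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:tight}. Section~\ref{sec:conclusion} lists open questions, and the Appendix contains the proofs.

\section{Preliminaries and Problem Formulation}
\label{sec:model}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, and $\dist_Q$ for the distance induced by $Q\succ0$. Further, $\one$ is the vector of ones, $\mathbf e_i$ is the $i$th coordinate vector, $[\cdot]_+$ is the componentwise positive part, $\col$ stacks vectors, and $\dagger$ denotes the pseudoinverse. Solutions are locally absolutely continuous. Relations involving derivatives hold almost everywhere (a.e.).

\emph{Convex analysis:} Let $N_\cW$ and $\proj_\cW$ denote the normal cone of, and the Euclidean projection onto, a closed convex set $\cW$. If $\cW$ is a box, $-v\in N_\cW(Y)$, and $-v'\in N_\cW(Y')$, then
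\begin{equation}
 (v_i-v_i')(Y_i-Y_i')\leq0\quad\text{for every }i.
 \label{eq:monotone}
\end{equation}
We use two classical error bounds. By Hoffman's theorem~\cite{hoffman}, for each matrix $L$ there is a constant $C$ such that $\dist(s,\{s':Ls'\leq l\})\leq C\|[Ls-l]_+\|$ for all $s$ and all $l$ for which the set is nonempty. By Robinson's theorem~\cite{robinson}, if a continuous piecewise-affine map $F$ has a zero, then on each bounded set $\dist(x,F^{-1}(0))\leq C\|F(x)\|$ for some $C$.

\subsection{Problem statement}

Consider a connected network with $n\geq1$ synchronous generators and $m\geq1$ GFL buses. A correction $z\in\real^m$ is added to the GFL power commands to keep the GFL frequency deviations in $[\underline\omega,\overline\omega]$, where $\underline\omega<0<\overline\omega$. Let $x(t)$ and $x^\star(t)$ be the network states under the dynamic and the ideal filter, for the same loads.

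\begin{problem}[Long-horizon tracking]
Determine how $E_x(t):=\|x(t)-x^\star(t)\|$ can grow with the activation time, and find conditions under which it admits a bound that does not depend on time. \hfill$\Box$
\end{problem}

\subsection{Power Transmission System Model}

Partition the susceptance Laplacian $\mathcal B$ into generator buses $\mathcal G$ and remaining buses $\mathcal A$. The Kron-reduced Laplacian is $\Br=\mathcal B_{\mathcal{GG}}-\mathcal B_{\mathcal{GA}}\mathcal B_{\mathcal{AA}}^{-1}\mathcal B_{\mathcal{AG}}$. The frequency-divider matrix $\Phi\in\real^{m\times n}$ consists of the GFL rows of $-\mathcal B_{\mathcal{AA}}^{-1}\mathcal B_{\mathcal{AG}}$, and $\Phi\one=\one$. With $U:=[\,I_{n-1}\ \ {-\one}\,]$ we have $\Br=U^\top B_0U$, where $B_0\succ0$ is the leading principal block of $\Br$ of order $n-1$.

The state $x=\col(\theta,\omega,p)$ collects the relative angles, frequency deviations, and mechanical powers of the generators. The design model of~\cite{source} is
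\begin{subequations}
\label{eq:plant}
\begin{align}
 \dot\theta&=U\omega,\\
 M\dot\omega&=-U^\top B_0\theta+p-D\omega+d_1+\Phi^\top z,\\
 T\dot p&=-p-R^{-1}\omega+d_2 .
\end{align}
\end{subequations}
The inertia, governor time-constant, and droop matrices $M,T,R\succ0$ are diagonal. The symmetric matrix $D\succ0$ includes generator damping and GFL droop. The input $d=\col(d_1,d_2)$ consists of the net injections referred to the generator buses and of the governor references. The GFL frequency deviations are $\Phi\omega$. We abbreviate~\eqref{eq:plant} as $\dot x=Ax+Bd+Gz$.

\section{Filters for Frequency Containment}
\label{sec:filters}

This section rewrites the filters of~\cite{source} in terms of normal cones.

\subsection{Ideal CBF Filter}

Fix the barrier slope $a>0$ and define
\begin{align*}
 g(x,d)&:=a\omega+M^{-1}(p-U^\top B_0\theta-D\omega+d_1),\\
 y&:=\dot\omega+a\omega=g(x,d)+M^{-1}\Phi^\top z .
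\end{align*}
Let $\cW:=[a\underline\omega,a\overline\omega]^m$, a box of width $\Delta:=a(\overline\omega-\underline\omega)$. Let $\Gamma:=\Phi M^{-1}\Phi^\top$, which is positive definite exactly when $\Phi$ has full row rank. The CBF conditions read $\Phi y\in\cW$, and the ideal filter selects
\begin{equation}
 z^\star(x,d)\in\arg\min_z\bigl\{\tfrac12z^\top\Gamma z:\ \Phi g(x,d)+\Gamma z\in\cW\bigr\}.
 \label{eq:qp}
\end{equation}
The cost equals $\frac12\|y-g\|_M^2$. Let $y^\star(g)$ be the projection of $g$ onto $\cK:=\{y:\Phi y\in\cW\}$ in the norm $\|\cdot\|_M$, and let $f^\star(g):=M(y^\star(g)-g)$. Both maps are Lipschitz and piecewise affine. Since $N_\cK(y)=\Phi^\top N_\cW(\Phi y)$, the multiplier set
\begin{equation}
\begin{aligned}
 \cS(g)&:=\{s:-s\in N_\cW(\Phi g+\Gamma s)\}\\
 &=\{s:\Phi^\top s=f^\star(g),\ -s\in N_\cW(\Phi y^\star(g))\}
\end{aligned}
\label{eq:S}
\end{equation}
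is nonempty, and the optimizers of~\eqref{eq:qp} are the solutions of $\Phi^\top z=f^\star(g)$. The ideal closed loop is thus
\begin{equation}
 \dot x^\star=F(x^\star,d),\quad F(x,d):=Ax+Bd+Gs,
 \label{eq:ideal}
\end{equation}
for any $s\in\cS(g(x,d))$. The map $F$ is globally Lipschitz and piecewise affine. We denote by $H$ the matrix defined by $Hx=\Phi g(x,0)$.

\subsection{Dynamic Local Filter}

From its estimates of frequency and rate of change of frequency, inverter $i$ forms the $i$th entry of $\hat y=\Phi y+\eta$. As in~\cite{source}, $\eta=ae_\omega+e_{\dot\omega}$ combines the two estimation errors and is treated as a given signal. With gains $K=\diag(k_i)\succ0$ and $P:=K^{-1}$, the dynamic filter is
\begin{equation}
\begin{aligned}
 \epsilon\dot z_i=-z_i&+[z_i+k_i(a\underline\omega-\hat y_i)]_+\\
 &-[-z_i-k_i(a\overline\omega-\hat y_i)]_+ .
\end{aligned}
\label{eq:filter}
\end{equation}
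The loop~\eqref{eq:plant},~\eqref{eq:filter} is globally Lipschitz in $(x,z)$, so it has a unique solution on $[0,\infty)$ for bounded measurable $d$ and $\eta$. Define
\[
 r:=\epsilon\dot z,\qquad v:=z+r,\qquad Y:=\proj_\cW(\hat y-Pz).
\]
Equation~\eqref{eq:filter} says that $Pv=Y-(\hat y-Pz)$. As $P$ is diagonal and $\cW$ is a box, it follows that
\begin{equation}
 Y=\Phi y+Pr+\eta\in\cW,\qquad -v\in N_\cW(Y).
 \label{eq:cone}
\end{equation}

\section{Analysis of the Dynamic CBF Filter}
\label{sec:analysis}

Fix any $\overline\epsilon>0$, $\varrho>0$, and $\eta_0\in[0,\Delta/2)$.

\begin{assumption}[Bounded data]
\label{as:bounded}
The signals $d$ and $\eta$ are measurable, $0<\epsilon\leq\overline\epsilon$, the numbers $\|x(0)\|$, $\|z(0)\|$, and $\sup_t\|d(t)\|$ are at most $\varrho$, and $\overline\eta:=\operatorname{ess\,sup}_t\|\eta(t)\|_\infty\leq\eta_0$. \hfill$\Box$
\end{assumption}

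\begin{assumption}[Load variation]
\label{as:load}
The input $d$ is the sum of a $\varrho$-Lipschitz function and a right-continuous step function. The latter has finitely many jumps, at times $t_j>0$, whose norms $J_j$ satisfy $\sum_jJ_j\leq\varrho$. \hfill$\Box$
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the network, the frequency limits, $a$, $K$, $\overline\epsilon$, $\varrho$, $\eta_0$, and the parameter $b$ introduced below. In particular, they do not depend on $t$, $\epsilon$, or $x^\star(0)$. No upper limit is placed on $K$ or $\overline\epsilon$.

\subsection{Boundedness and Filter Error}

The first result supplies the compact set that~\cite{source} assumes.

\begin{proposition}[Boundedness and frequency violation]
\label{prop:bounded}
Under Assumption~\ref{as:bounded}, $\|x(t)\|+\|z(t)\|\leq C$ for all $t\geq0$. If also $\Phi\omega(0)\in[\underline\omega,\overline\omega]^m$, then for every $i$,
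\begin{equation}
 \sup_{t\geq0}\dist\bigl((\Phi\omega(t))_i,[\underline\omega,\overline\omega]\bigr)\leq\frac{\overline\eta}{a}+C\epsilon .
 \label{eq:violation}
\end{equation}
\hfill$\Box$
\end{proposition}

Next, we measure the filter error by
\[
 E(t):=\dist_{P+\Gamma}\bigl(z(t),\cS(g(x(t),d(t)))\bigr).
\]
Note that $\|\dot x-F(x,d)\|\leq CE$ by~\eqref{eq:ideal}. Using $P+\Gamma$ instead of $P$ is what makes the gain condition unnecessary.

\begin{proposition}[Filter error for arbitrary gains]
\label{prop:filter}
Under Assumptions~\ref{as:bounded} and~\ref{as:load}, for any rank of $\Gamma$ and a.e.\ $t$,
\begin{align}
 \epsilon\dot E&\leq-cE+C\overline\eta+C\epsilon\|\tfrac{d}{dt}g(x,d)\|,
 \label{eq:Edot}\\
 E+\|r\|&\leq C(\epsilon+\overline\eta+\chi).
 \label{eq:E}
\end{align}
Here $\chi(t):=E(0)\e^{-ct/\epsilon}+\sum_{t_j\leq t}J_j\e^{-c(t-t_j)/\epsilon}$. Moreover, $E(0)\leq C$ and $\int_0^\infty\chi\,dt\leq C\epsilon$. \hfill$\Box$
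\end{proposition}

\subsection{Distance Between State Trajectories}

The relevant network quantities are
\begin{subequations}
\label{eq:constants}
\begin{align}
 a_\star&:=\lambda_{\max}\bigl(D^{-1}(\Br+(RT)^{-1})\bigr),\\
 \rho(b)&:=\lambda_{\max}(M^{-1}D)\,\frac{(b-a)^2}{4ab}.
\end{align}
\end{subequations}
For $b>a_\star$, a state increment $e=\col(\vartheta,w,q)$, and $u\in\real^m$, let $w'$ be the frequency block of $Ae+Gu$. Note that $\Phi(w'+aw)=He+\Gamma u$. Define
\begin{align*}
 |e|_b^2&:=\|w\|^2_{bM+D}+2w^\top(U^\top B_0\vartheta-q)\\
 &\qquad+b\|\vartheta\|_{B_0}^2+\|q\|^2_{R(bT+I)},\\
 \cD_b(e,u)&:=\|w'\|_M^2+\|w\|^2_{bD-\Br-(RT)^{-1}}\\
 &\qquad+\|q\|^2_{R(bI+T^{-1})}.
\end{align*}
All three weights in $\cD_b$ are positive definite.

\begin{lemma}[Dissipation identity]
\label{lem:dissipation}
For $b>a_\star$, $|\cdot|_b$ is the norm of an inner product $\langle\cdot,\cdot\rangle_b$, and
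\begin{equation}
 \langle e,Ae+Gu\rangle_b=u^\top\Phi(w'+bw)-\cD_b(e,u).
 \label{eq:dissipation}
\end{equation}
There is $\gamma>0$ such that $\langle e,Ae\rangle_b\leq-\gamma|e|_b^2$ for all $e$. If $u^\top(He+\Gamma u)\leq0$, then $\langle e,Ae+Gu\rangle_b\leq\rho(b)|e|_b^2$. \hfill$\Box$
\end{lemma}

As in~\cite{source}, let $\Tact(t)$ be the measure of the set of times in $[0,t]$ at which $Gz^\star(x,d)\neq0$ or $Gz^\star(x^\star,d)\neq0$. Also let
\[
 \overline\eta_{\rm I}:=\sup_{t\geq0}\Bigl\|\int_0^t\eta(s)\,ds\Bigr\|\in[0,\infty].
\]
The following is the main result.

\begin{proposition}[Distance from the ideal trajectory]
\label{prop:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:load} hold. Let $(x,z)$ solve~\eqref{eq:plant},~\eqref{eq:filter}, and let $x^\star$ solve~\eqref{eq:ideal} with the same $d$. The following hold for all $t\geq0$, with $\tau:=\Tact(t)$.

\noindent(a) For every $a>0$ and $b>a_\star$, with $\rho=\rho(b)$ and $\gamma$ from Lemma~\ref{lem:dissipation},
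\begin{equation}
\begin{aligned}
 E_x(t)\leq{}&C\e^{\rho\tau-\gamma(t-\tau)}E_x(0)\\
 &+C\Bigl(\e^{\rho\tau}+\int_0^\tau\e^{\rho s}ds\Bigr)(\epsilon+\overline\eta).
\end{aligned}
\label{eq:general}
\end{equation}

\noindent(b) If $a>a_\star$, then
\begin{equation}
 E_x(t)\leq C\e^{-\gamma(t-\tau)}E_x(0)+C(1+\tau)(\epsilon+\overline\eta).
 \label{eq:linear}
\end{equation}

\noindent(c) If $a>a_\star$ and $\Gamma\succ0$, then
\begin{equation}
 E_x(t)\leq C\bigl(E_x(0)+\epsilon+\overline\eta+\overline\eta_{\rm I}\bigr).
 \label{eq:uniform}
\end{equation}

\noindent(d) If $a>a_\star$, $d$ is constant, and $\eta=0$, then $E_x(t)\leq C(E_x(0)+\epsilon)$ for any rank of $\Gamma$. Here $C$ may also depend on the value of $d$. \hfill$\Box$
\end{proposition}

Part~(c) does not follow from Lemma~\ref{lem:dissipation} alone, because some directions dissipate nothing. Let $a>a_\star$. For $\lambda\in\real^m$ with $\one^\top\lambda=0$, the entries of $\Phi^\top\lambda$ sum to zero. Hence there is a unique $\vartheta_\lambda$ with $U^\top B_0\vartheta_\lambda=\Phi^\top\lambda$. Put $Z\lambda:=\col(\vartheta_\lambda,0,0)$. Then
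\begin{equation}
 AZ\lambda+G\lambda=0,\qquad HZ\lambda+\Gamma\lambda=0 .
 \label{eq:neutral}
\end{equation}
Thus active inverters can trade power along $\lambda$ without changing any frequency.

The motion in these directions obeys an exact balance. For $e=\col(\vartheta,w,q)$, the definition of $|\cdot|_a$ gives
\begin{equation}
 \langle Z\lambda,e\rangle_a=\lambda^\top\Phi\bigl(w+a\col(\vartheta,0)\bigr).
 \label{eq:pairing}
\end{equation}
Let $Y^\star:=\Phi y^\star(g(x^\star,d))$. Using $\lambda^\top\Phi\one=0$ and~\eqref{eq:cone},
\begin{equation}
 \frac{d}{dt}\langle Z\lambda,x-x^\star\rangle_a=\lambda^\top(Y-Y^\star-\epsilon P\dot z-\eta).
 \label{eq:balance}
\end{equation}
The perturbation $\epsilon P\dot z+\eta$ is the derivative of a signal of size $C\epsilon+\overline\eta_{\rm I}$, so it can be absorbed into the state. The next lemma shows that the remaining perturbations do not accumulate.

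\begin{lemma}[No accumulation]
\label{lem:uniform}
Let $a>a_\star$ and $\Gamma\succ0$. Let $\xi$ be locally absolutely continuous, let $\varsigma>0$ be a constant, and let $\chi\geq0$ be any integrable function. Suppose that for a.e.\ $t$ there are $\tilde v,\tilde Y\in\real^m$ such that
\begin{subequations}
\begin{gather}
 \tilde v_i\tilde Y_i\leq0\quad\text{for every }i,\label{eq:h1}\\
 \langle Z\lambda,\dot\xi\rangle_a=\lambda^\top\tilde Y\quad\text{whenever }\one^\top\lambda=0,\label{eq:h2}\\
 \|\dot\xi-A\xi-G\tilde v\|+\|\tilde Y-H\xi-\Gamma\tilde v\|\leq\varsigma+\chi.\label{eq:h3}
\end{gather}
\end{subequations}
Then $|\xi(t)|_a\leq|\xi(0)|_a+C(\varsigma+\int_0^t\chi\,ds)$ for all $t\geq0$. \hfill$\Box$
\end{lemma}

We comment on Proposition~\ref{prop:main} below.

\emph{(i) Approximation as $\epsilon\to0^+$.}
Let $a>a_\star$, $E_x(0)=0$, and $\eta=0$. If $\Gamma\succ0$, then $E_x=O(\epsilon)$ on $[0,\infty)$, however often and however long the filter is active. If $\Gamma$ is singular, the error still tends to zero for activation times $o(1/\epsilon)$.

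\emph{(ii) Comparison with~\eqref{eq:old}.}
For $a\leq a_\star$, letting $b\downarrow a_\star$ shows that every exponent larger than $\rho_\star:=\rho(a_\star)$ is valid. For small $a$, $\rho_\star$ may exceed $\zeta$, but~\eqref{eq:old} also survives under our assumptions. Indeed, let $\|\e^{At}\|\leq M_A\e^{-\gamma_At}$, and let $\zeta/M_A$ be a Lipschitz constant of $Gz^\star(\cdot,d)$. Variation of constants and Gr\"onwall's inequality give
\[
 E_x(t)\leq C\e^{\zeta\tau}\Bigl(\e^{-\gamma_At}E_x(0)+\int_0^t\e^{-\gamma_A(t-s)}E(s)\,ds\Bigr),
\]
and~\eqref{eq:E} turns this into~\eqref{eq:old}.

\emph{(iii) Estimation errors.}
In~\cite{source}, the condition $\overline\eta<\Delta/2$ is imposed only for singular $\Gamma$. We impose it at every rank in order to prove boundedness. The quantity $\overline\eta_{\rm I}$ is finite when the two estimates are the derivatives of phase and frequency estimates with bounded errors. It reflects a real effect. If inverters $i$ and $j$ sit at the same limits in both loops throughout $[0,t]$, then~\eqref{eq:balance} gives $|\int_0^t(\eta_i-\eta_j)\,ds|\leq C(E_x(t)+E_x(0)+\epsilon)$.

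\emph{(iv) Size of the constants.}
The numbers $a_\star$ and $\rho(b)$ are explicit and do not involve $K$ or $\epsilon$. The prefactors $C$ are not computed, and they depend on $a$ and $K$. In a lightly damped network $a_\star$ is large, and a large $a$ amplifies the frequency error within $\eta$.

\section{Tightness of the Bounds}
\label{sec:tight}

Both scenarios below use exact measurements and Lipschitz periodic inputs.

\vspace{.2cm}

\noindent\textbf{Scenario 1: Singular $\Gamma$ and $a>a_\star$.}
Take three generators and four GFL buses. Using lines of unit susceptance, join GFL buses $1,2,3,4$ to the generator sets $\{1\}$, $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, respectively. Then
\[
 \Phi^\top=\frac12\begin{bmatrix}2&1&0&1\\0&1&1&0\\0&0&1&1\end{bmatrix},
\]
and $\ker\Phi^\top$ is spanned by $\psi:=\col(1,-1,1,-1)$. With $z^0(t):=\col(0,0,2+\sin t,2)$, choose
\begin{gather*}
 d_1=\underline\omega D\one-\Phi^\top z^0(t),\qquad d_2=\underline\omega R^{-1}\one,\qquad\eta=0,\\
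 x(0)=x^\star(0)=\col(0,\underline\omega\one,0),\qquad z(0)=z^0(0).
\end{gather*}

\begin{proposition}[Linear drift]
\label{prop:drift}
In Scenario~1, for any $M,D,T,R,K$ and any $a>a_\star$, there is $c_0>0$ such that
\[
 c\,\epsilon t-C\epsilon\leq E_x(t)\leq C\epsilon(1+t)
\]
whenever $\epsilon(1+t)\leq c_0$. In particular, $\sup_{t\geq0}E_x(t)$ stays bounded away from zero as $\epsilon\to0^+$. \hfill$\Box$
\end{proposition}

Here $\Tact(t)=t$. So the order of~\eqref{eq:linear} is attained, and the rank condition cannot be dropped from~\eqref{eq:uniform}. The ideal state is at rest, while the dynamic filter shifts the angles by an amount of order $\epsilon$ per load cycle. The effect resembles ratcheting in cyclic plasticity.

\vspace{.2cm}

\noindent\textbf{Scenario 2: $\Gamma\succ0$ and $a<a_\star$.}
This construction has three lightly damped generators. A periodic load activates the inverters in a rotating order, which pumps an inter-machine oscillation in the error dynamics.

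\begin{proposition}[Exponential amplification]
\label{prop:exponential}
Let $0<\kappa<1$ and $0<\beta<4/(1+\sqrt{2-\kappa})^2$. There exist a network with $\Gamma\succ0$ and limits $\pm1$, a Lipschitz input of some period $t_{\rm p}$, and, for $a=\kappa a_\star$, a periodic solution $x^\star$ of~\eqref{eq:ideal} with the following property. For every $K$ and every integer $j\geq1$, there are states $x(0)$ arbitrarily close to $x^\star(0)$ such that, with $z(0)=0$, $\eta=0$, and all sufficiently small $\epsilon$,
\[
 E_x(jt_{\rm p})>\e^{\beta\rho_\star jt_{\rm p}}\bigl(E_x(0)+\epsilon\bigr).
\]
\hfill$\Box$
\end{proposition}

Hence~\eqref{eq:linear} and~\eqref{eq:uniform} both fail in general if $a_\star$ is replaced by a smaller multiple of itself. The value $\beta=2/3$ is admissible for every $\kappa$, and $\beta$ may approach $1$ as $\kappa\uparrow1$. This is a worst-case statement with $E_x(0)\neq0$. It does not say that every network with $a<a_\star$ behaves in this way.

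\section{Conclusion and Future Work}
\label{sec:conclusion}

For the linear model without power limits, and under Assumptions~\ref{as:bounded} and~\ref{as:load}, the tracking error of the decentralized filter has three worst-case regimes. It can grow exponentially for $a<a_\star$. It grows at most linearly in the activation time for $a>a_\star$. It obeys a time-uniform bound if, in addition, $\Gamma\succ0$ and the estimation error has a bounded integral. Open questions include the exact exponent below the threshold, a description of the singular configurations that drift, and the extension to power limits and nonlinear power flows.

\appendix

Symbols introduced within a proof are local to it.

\subsection{Proof of Proposition~\ref{prop:bounded}}

Call a signal \emph{bounded} if its norm is at most $C$ for a.e.\ $t\geq0$. By~\eqref{eq:cone}, $Y-\eta$ is bounded and
\begin{equation}
 \epsilon P\dot z=Y-\eta-\Phi y .
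 \label{eq:linearz}
\end{equation}
We regard the closed loop as a linear system driven by $Y-\eta$ and $d$.

\emph{Frequencies and mechanical powers.}
Let $f:=\Phi^\top z$, $\Xi:=\epsilon^{-1}\Phi^\top K\Phi$, and $\tilde y:=(\Phi^\top K\Phi)^\dagger\Phi^\top K(Y-\eta)$. The matrices $\Phi^\top K\Phi$ and $\Phi^\top$ have the same range, so $\dot f=\Xi(\tilde y-y)$. Let $\dot\varpi=-a\varpi+\tilde y$ with $\varpi(0)=\omega(0)$. Then $\varpi$ and $\dot\varpi$ are bounded. With $w:=\omega-\varpi$ and $h:=f-U^\top B_0\theta$,
\begin{equation}
\begin{aligned}
 M\dot w&=h-Dw+p+u_1,\\
 T\dot p&=-p-R^{-1}w+u_2,\\
 \dot h&=-\Xi(\dot w+aw)-\Br\omega,
\end{aligned}
\label{eq:wh}
\end{equation}
where $u_1:=d_1-D\varpi-M\dot\varpi$ and $u_2:=d_2-R^{-1}\varpi$ are bounded.

Let $S:=\Br+a\Xi$. The kernel of $\Br$ is spanned by $\one$, and $\Phi\one\neq0$. Therefore $S\succeq cI$ and $D+\Xi\preceq CS$ for all $\epsilon\leq\overline\epsilon$. The variable $\phi:=-S^{-1}(h+\Xi w)$ satisfies
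\begin{align*}
 \dot\phi&=w+S^{-1}\Br\varpi,\\
 M\dot w&=-S\phi-(D+\Xi)w+p+u_1 .
\end{align*}
For $0<\mu\leq1$, let $V_1:=\frac12(\|w\|_M^2+\|\phi\|_S^2+\|p\|_{RT}^2)+\mu\phi^\top Mw$. In $\dot V_1$ the terms $w^\top S\phi$ and $w^\top p$ cancel, and
\begin{align*}
 \dot V_1\leq{}&-\|w\|_{D+\Xi}^2-\|p\|_R^2-\mu\|\phi\|_S^2+\mu\|w\|_M^2\\
 &+C\mu\|\phi\|_S\bigl(\|w\|_{D+\Xi}+\|p\|\bigr)\\
 &+C\bigl(\|w\|+\|\phi\|+\|p\|\bigr).
\end{align*}
Fix $\mu$ small, independently of $\epsilon$. Then $V_1$ is comparable to $\|w\|^2+\|\phi\|_S^2+\|p\|^2$, and Young's inequality gives $\dot V_1\leq-cV_1+C$. Also $V_1(0)\leq C$, because $w(0)=0$ and $\|\phi(0)\|_S=\|h(0)\|_{S^{-1}}$. Hence $w$, $\omega$, $p$, and $\phi$ are bounded.

\emph{Accelerations.}
Choose a basis of $\real^n$ consisting of vectors $\psi$ with $\Phi^\top K\Phi\psi=\lambda M\psi$, $\lambda\geq0$. If $\lambda=0$, then $\psi^\top h=-\psi^\top\Br\phi$ is bounded. If $\lambda>0$, then~\eqref{eq:wh} gives
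\[
 \frac{d}{dt}\psi^\top h=-\frac\lambda\epsilon\bigl(\psi^\top h+u_3\bigr),
\]
where $u_3:=\psi^\top((aM-D)w+p+u_1+\epsilon\lambda^{-1}\Br\omega)$ is bounded. So $\psi^\top h$ is bounded in this case too. It follows that $h$, $\dot\omega$, and $y$ are bounded, and so is $r$ by~\eqref{eq:linearz}.

\emph{Angles and filter states.}
Since $-v\in N_\cW(Y)$,
\[
 v^\top Y=\tfrac a2(\overline\omega+\underline\omega)\one^\top v-\tfrac\Delta2\|v\|_1 .
\]
Both $\one^\top z=\one^\top f=\one^\top h$ and $v-z=r$ are bounded. Hence
\begin{equation}
 z^\top(Y-\eta)\leq C-(\Delta/2-\eta_0)\|z\|_1 .
 \label{eq:coercive}
\end{equation}
Let $\vartheta:=\theta+U\omega/a$ and $V_2:=\frac a2\|\vartheta\|_{B_0}^2+\frac\epsilon2\|z\|_P^2$. From $a\dot\vartheta=Uy$ and~\eqref{eq:linearz},
\[
 \dot V_2=z^\top(Y-\eta)+y^\top(\Br\omega/a-h)\leq C-c\|z\| .
\]
Moreover, $U^\top B_0\theta=\Phi^\top z-h$ gives $V_2\leq C(1+\|z\|)^2$. So $V_2$ decreases whenever it exceeds a fixed level. Thus $\theta$ is bounded, and so is $f$. Finally,
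\[
 \frac\epsilon2\frac{d}{dt}\|z\|_P^2=z^\top(Y-\eta)-f^\top y\leq C-c\|z\|,
\]
which shows that $z$ is bounded.

\emph{Violation.}
Solving~\eqref{eq:linearz} for $\Phi\omega$ gives
\begin{align*}
 \Phi\omega(t)={}&\e^{-at}\Phi\omega(0)+\int_0^t\e^{-a(t-s)}Y\,ds\\
 &-\int_0^t\e^{-a(t-s)}(\eta+\epsilon P\dot z)\,ds .
\end{align*}
The right-hand side of the first line is an average of points of $[\underline\omega,\overline\omega]^m$. After an integration by parts, the $i$th entry of the second line is at most $\overline\eta/a+2\epsilon\sup_s|z_i(s)|/k_i$ in modulus. This proves~\eqref{eq:violation}.

\subsection{Proof of Proposition~\ref{prop:filter}}

Write $g=g(x,d)$, $f=\Phi^\top z$, $f^\star=f^\star(g)$, and $y^\star=y^\star(g)$. By Proposition~\ref{prop:bounded}, these signals are bounded, as are $y$, $v$, and $\dot x$.

\emph{Error bound.}
The function $\sigma(s):=\max_{Y'\in\cW}(-s^\top Y')$ is a maximum of finitely many linear functions. By~\eqref{eq:S},
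\[
 \cS(g)=\{s:\Phi^\top s=f^\star,\ \sigma(s)\leq-f^{\star\top}y^\star\}.
\]
This is a linear system whose matrix does not depend on $g$. Hoffman's theorem gives, for all $s$,
\begin{equation}
\begin{aligned}
 \dist(s,\cS(g))\leq{}&C\|\Phi^\top s-f^\star\|\\
 &+C[\sigma(s)+f^{\star\top}y^\star]_+ .
\end{aligned}
\label{eq:hoffman}
\end{equation}
Taking $s=z(0)$ shows $E(0)\leq C$. The maps $f^\star$ and $f^{\star\top}y^\star$ are Lipschitz on bounded sets. So, for $g$ and $\tilde g$ in a bounded set,
\begin{equation}
 \dist(s,\cS(g))\leq C\|g-\tilde g\|\quad\text{for all }s\in\cS(\tilde g).
 \label{eq:hausdorff}
\end{equation}
Now take $s=v$ in~\eqref{eq:hoffman}. By~\eqref{eq:cone},
\[
 \sigma(v)=-v^\top Y=-(f+\Phi^\top r)^\top y-v^\top(Pr+\eta).
\]
Since $y-y^\star=M^{-1}(f-f^\star)$ and $z=v-r$, we obtain
\begin{equation}
 E\leq C(\|f-f^\star\|+\|r\|+\overline\eta).
 \label{eq:errorbound}
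\end{equation}
In the other direction, $r=K(\proj_\cW(\hat y-Pz)-\hat y)$ with $\hat y=\Phi g+\Gamma z+\eta$. This expression is Lipschitz in $(z,\eta)$, and it vanishes when $z\in\cS(g)$ and $\eta=0$. Hence
\begin{equation}
 \|r\|\leq C(E+\overline\eta).
 \label{eq:rbound}
\end{equation}

\emph{Decay.}
Let $Q:=P+\Gamma$, let $s$ be the $Q$-nearest point to $z$ in $\cS(g)$, and let $u:=z-s$. Applying~\eqref{eq:monotone} to $(v,Y)$ and $(s,\Phi y^\star)$ gives $(u+r)^\top(\Gamma u+Pr+\eta)\leq0$, that is,
\[
 u^\top Qr\leq-\|f-f^\star\|_{M^{-1}}^2-\|r\|_P^2-(u+r)^\top\eta .
\]
By~\eqref{eq:errorbound} and Young's inequality, $u^\top Qr\leq-cE^2+C\overline\eta^2$. When $E\geq\overline\eta$, this yields
\begin{equation}
 u^\top Qr\leq E(-cE+C\overline\eta).
 \label{eq:decay}
\end{equation}
When $E<\overline\eta$, \eqref{eq:decay} follows from~\eqref{eq:rbound} after enlarging $C$.

By~\eqref{eq:hausdorff}, $E$ is locally absolutely continuous between the times $t_j$, and it jumps by at most $CJ_j$ at $t_j$. For $t'>t$, the same estimate gives $E(t')\leq\|z(t')-s(t)\|_Q+C\|g(t')-g(t)\|$. So $\epsilon\dot E\leq u^\top Qr/E+C\epsilon\|\dot g\|$ a.e.\ on $\{E>0\}$, while $\dot E=0$ a.e.\ on $\{E=0\}$. With~\eqref{eq:decay}, this proves~\eqref{eq:Edot}. Since $\|\dot g\|\leq C$ between jumps, integration and~\eqref{eq:rbound} give~\eqref{eq:E}. The bound on $\int\chi$ follows from $E(0)+\sum_jJ_j\leq C$.

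\subsection{Proof of Lemma~\ref{lem:dissipation}}

Define
\begin{gather*}
 \pi:=\col\bigl(B_0^{1/2}\vartheta,-(RT)^{1/2}q\bigr),\quad\Lambda:=\diag(0,T^{-1}),\\
 J:=\col\bigl(B_0^{1/2}U,(RT)^{-1/2}\bigr),\quad h:=Dw+J^\top\pi,
\end{gather*}
and $f:=\Phi^\top u$. Then $J^\top J=\Br+(RT)^{-1}$, so $JD^{-1}J^\top\preceq a_\star I$. We have
\begin{align*}
 |e|_b^2&=\|w\|_{bM+D}^2+2\pi^\top Jw+\|\pi\|_{bI+\Lambda}^2\\
 &=b\|w\|_M^2+\|h\|_{D^{-1}}^2+\|\pi\|^2_{bI+\Lambda-JD^{-1}J^\top}.
\end{align*}
Hence the form is positive definite, and $\|h\|_{D^{-1}}\leq|e|_b$.

In the coordinates $(w,\pi)$, the vector $Ae+Gu$ is given by $Mw'=f-h$ and $\pi'=Jw-\Lambda\pi$. Therefore
\begin{align*}
 &\langle e,Ae+Gu\rangle_b\\
 &\quad=bw^\top Mw'+h^\top w'+\bigl(Jw+(bI+\Lambda)\pi\bigr)^\top\pi'\\
 &\quad=bw^\top(f-Dw-J^\top\pi)+(f-Mw')^\top w'\\
 &\qquad+\|Jw\|^2+b\pi^\top Jw-\pi^\top\Lambda(bI+\Lambda)\pi\\
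 &\quad=f^\top(w'+bw)-\cD_b(e,u).
\end{align*}
This is~\eqref{eq:dissipation}. Note also that
\begin{equation}
 \cD_b(e,u)=0\iff w=q=0,\ \ U^\top B_0\vartheta=\Phi^\top u .
 \label{eq:kernel}
\end{equation}
In particular $\cD_b(\cdot,0)$ is positive definite, which gives $\gamma$.

Finally, suppose that $f^\top(w'+aw)\leq0$. Then $bf^\top w\leq-\frac baf^\top w'$. Using $\cD_b\geq\|w'\|_M^2$ and $f=Mw'+h$,
\begin{align*}
 \langle e,Ae+Gu\rangle_b&\leq-\frac ba\|w'\|_M^2-\frac{b-a}{a}h^\top w'\\
 &\leq\frac{(b-a)^2}{4ab}\|h\|_{M^{-1}}^2 .
\end{align*}
The claim follows from $\|h\|_{M^{-1}}^2\leq\lambda_{\max}(M^{-1}D)\|h\|_{D^{-1}}^2$.

\subsection{Proof of Lemma~\ref{lem:uniform}}

We drop the subscript $a$, and orthogonality refers to $\langle\cdot,\cdot\rangle_a$. Since $\Gamma\succ0$, the map $Z$ is injective. For $\cI\subseteq\{1,\ldots,m\}$, let
\[
 \cZ_\cI:=\{Z\lambda:\one^\top\lambda=0,\ \lambda_i=0\text{ for }i\notin\cI\},
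\]
and let $\Pi_\cI$ be the orthogonal projector onto $\cZ_\cI$. Write $\cZ:=\cZ_{\{1,\ldots,m\}}$. For a number $\ell\geq2$ to be fixed below, put $\ell_j:=\ell^{m+1-j}$ and
\[
 V:=\max\Bigl\{|\xi|^2,\ \max_\cI\bigl(|\Pi_\cI\xi|^2+\ell_{|\cI|}^2\varsigma^2\bigr)\Bigr\}.
\]
Then $V>0$ and $|\xi|\leq\sqrt V\leq|\xi|+\ell_0\varsigma$. It therefore suffices to prove that
\begin{equation}
 \dot V\leq C\chi\sqrt V\quad\text{a.e.}
 \label{eq:Vdot}
\end{equation}
At a.e.\ time, $\dot V$ equals the derivative of each term that attains the maximum. Fix such a time, and assume $\dot V>0$, since otherwise there is nothing to prove. The constants $C_1,C_2,C_3$ below do not depend on $\ell$.

\emph{Case $V=|\xi|^2$.}
Write $\xi=Z\lambda+\xi_\perp$ with $\xi_\perp\perp\cZ$, and let $u:=\tilde v-\lambda$. Comparison with the term $\cI=\{1,\ldots,m\}$ gives $|\xi_\perp|\geq\ell\varsigma$. By~\eqref{eq:neutral} and~\eqref{eq:h3},
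\[
 \dot\xi=A\xi_\perp+Gu+\iota_1,\qquad\tilde Y=H\xi_\perp+\Gamma u+\iota_2,
\]
with $\|\iota_1\|+\|\iota_2\|\leq\varsigma+\chi$. Using~\eqref{eq:h2} and~\eqref{eq:dissipation} with $b=a$,
\begin{align*}
 \tfrac12\dot V&=\lambda^\top\tilde Y+u^\top(\tilde Y-\iota_2)-\cD_a(\xi_\perp,u)+\langle\xi_\perp,\iota_1\rangle\\
 &\leq-\cD_a(\xi_\perp,u)+C(|\xi_\perp|+\|u\|)(\varsigma+\chi),
\end{align*}
because $(\lambda+u)^\top\tilde Y=\tilde v^\top\tilde Y\leq0$.

The form $\cD_a$ is positive definite on $\cZ^\perp\times\real^m$. Indeed, if it vanishes at $(e,u')$ in this space, then~\eqref{eq:kernel} gives $\one^\top u'=0$ and $e=Zu'$, so $e=0$ and $u'=0$. Thus $\dot V>0$ implies
\[
 \ell\varsigma\leq|\xi_\perp|+\|u\|\leq C_1(\varsigma+\chi).
\]
Require $\ell>2C_1$. Then $\chi>\varsigma$, so $\|\dot\xi\|\leq C\chi$, and~\eqref{eq:Vdot} follows.

\emph{Case $V=|\Pi_\cI\xi|^2+\ell_j^2\varsigma^2$ with $j=|\cI|$.}
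If $j\leq1$, then $\cZ_\cI=\{0\}$ and $\dot V=0$, so we have $j\geq2$. Write $\Pi_\cI\xi=Z\lambda$, with $\lambda$ supported in $\cI$. By~\eqref{eq:h2}, $\dot V=2\lambda^\top\tilde Y$. Comparison with the term $|\xi|^2$ gives
\begin{equation}
 |\xi-Z\lambda|\leq\ell_j\varsigma .
 \label{eq:close}
\end{equation}
For $i\in\cI$, comparison with the term $\cI\setminus\{i\}$ gives
\[
 |\Pi_\cI\xi|^2-|\Pi_{\cI\setminus\{i\}}\xi|^2\geq(\ell^2-1)\ell_j^2\varsigma^2 .
\]
The left-hand side is the squared distance from $Z\lambda$ to $\cZ_{\cI\setminus\{i\}}$. That subspace contains $Z(\lambda-\lambda_i(\mathbf e_i-\mathbf e_{i'}))$ for any $i'\in\cI\setminus\{i\}$. Consequently,
\begin{equation}
 C_2|\lambda_i|\geq(\ell^2-1)^{1/2}\ell_j\varsigma\quad\text{for every }i\in\cI .
 \label{eq:large}
\end{equation}

Let $u:=\tilde v-\lambda$. By~\eqref{eq:neutral}, \eqref{eq:h3}, and~\eqref{eq:close}, we have $\tilde Y=\Gamma u+\iota$ with $\|\iota\|\leq C(\ell_j\varsigma+\chi)$. By~\eqref{eq:h1},
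\[
 0<\lambda^\top\tilde Y\leq-u^\top\tilde Y\leq-u^\top\Gamma u+\|u\|\|\iota\| .
\]
As $\Gamma\succ0$, it follows that $\|u\|+\|\tilde Y\|\leq C_3(\ell_j\varsigma+\chi)$.

Require also $(\ell^2-1)^{1/2}>2C_2C_3$, and suppose that $\chi\leq\varsigma$. Then~\eqref{eq:large} gives $\|u\|<|\lambda_i|$ for all $i\in\cI$, so $\tilde v_i$ has the same nonzero sign as $\lambda_i$. By~\eqref{eq:h1}, $\lambda^\top\tilde Y\leq0$, which contradicts $\dot V>0$. Hence $\chi>\varsigma$ and $\|\tilde Y\|\leq C\chi$. Since $\|\lambda\|\leq C|Z\lambda|\leq C\sqrt V$, we again obtain~\eqref{eq:Vdot}.

\subsection{Proof of Proposition~\ref{prop:main}}

\emph{Parts (a) and (b).}
Let $e:=x-x^\star$. Let $u$ be the difference of a point of $\cS(g(x,d))$ and a point of $\cS(g(x^\star,d))$. Then $F(x,d)-F(x^\star,d)=Ae+Gu$, and $u^\top(He+\Gamma u)\leq0$ by~\eqref{eq:monotone}. At times not counted in $\Tact$ we have $Gu=0$. With $T_{\rm off}(t):=t-\Tact(t)$, Lemma~\ref{lem:dissipation} gives
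\begin{equation}
 \frac{d}{dt}|e|_b\leq\bigl(\rho\dot T_{\rm act}-\gamma\dot T_{\rm off}\bigr)|e|_b+CE .
 \label{eq:edot}
\end{equation}
Thus $|e(t)|_b\leq k(0)|e(0)|_b+C\int_0^tk(s)E(s)\,ds$, where
\[
 k(s):=\e^{\rho(\tau-\Tact(s))-\gamma(T_{\rm off}(t)-T_{\rm off}(s))}\leq\e^{\rho\tau}.
\]
Splitting $1=\dot T_{\rm act}+\dot T_{\rm off}$ and changing variables yields
\[
 \int_0^tk(s)\,ds\leq\int_0^\tau\e^{\rho s}ds+\frac{\e^{\rho\tau}}{\gamma}.
\]
Inserting~\eqref{eq:E} and $\int\chi\leq C\epsilon$ proves~\eqref{eq:general}. The choice $b=a$ gives $\rho=0$ and~\eqref{eq:linear}.

\emph{Part (c).}
We may assume $\overline\eta_{\rm I}<\infty$. Let $\varphi(t):=\epsilon Pz(t)+\int_0^t\eta\,ds$. By Propositions~\ref{prop:bounded} and~\ref{prop:filter},
\[
 \|\varphi\|\leq C\epsilon+\overline\eta_{\rm I},\qquad\|\dot\varphi\|+\|r\|\leq C(\epsilon+\overline\eta+\chi).
\]
Set $\xi:=e+\col(0,\Phi^\dagger\varphi,0)$, $\tilde v:=v-z^\star(x^\star,d)$, and $\tilde Y:=Y-Y^\star$. Since $\Gamma\succ0$, the point $z^\star(x^\star,d)$ is the unique element of $\cS(g(x^\star,d))$, so~\eqref{eq:monotone} gives~\eqref{eq:h1}. Since $\Phi\Phi^\dagger=I$, equations~\eqref{eq:pairing} and~\eqref{eq:balance} give~\eqref{eq:h2}. Finally,
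\[
 \dot e=Ae+G(\tilde v-r),\qquad\tilde Y=He+\Gamma(\tilde v-r)+\dot\varphi .
\]
The left-hand side of~\eqref{eq:h3} is therefore at most $C(\|\varphi\|+\|\dot\varphi\|+\|r\|)$. Lemma~\ref{lem:uniform}, applied with $\varsigma=C(\epsilon+\overline\eta+\overline\eta_{\rm I})$ and with $C\chi$ in place of $\chi$, proves~\eqref{eq:uniform}.

\emph{Part (d).}
We first exhibit a zero of $F:=F(\cdot,d)$. Let $\beta:=\one^\top(D+R^{-1})\one$, let $\omega_1:=\one^\top(d_1+d_2)/\beta$, and let $\omega_0$ be the projection of $\omega_1$ onto $[\underline\omega,\overline\omega]$. Take $\omega=\omega_0\one$, $p=d_2-R^{-1}\omega$, and $s=\beta(\omega_0-\omega_1)\one/m$. The entries of $p-D\omega+d_1+\Phi^\top s$ sum to zero, so this vector equals $U^\top B_0\theta$ for some $\theta$. As $-s\in N_\cW(a\omega_0\one)$, the state $\col(\theta,\omega,p)$ is a zero of $F$.

Let $X(t)$ be the $|\cdot|_a$-distance from $x(t)$ to $F^{-1}(0)$, and let $x^0$ be a nearest zero. As in part~(a), $F(x)=A(x-x^0)+Gu$ with $u^\top(H(x-x^0)+\Gamma u)\leq0$. For any increment $e$, the vector $Ae+Gu$ is a linear function of $(w',w,q)$, so $\cD_a(e,u)\geq c\|Ae+Gu\|^2$. By~\eqref{eq:dissipation}, Proposition~\ref{prop:bounded}, and Robinson's theorem,
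\[
 \langle x-x^0,F(x)\rangle_a\leq-c\|F(x)\|^2\leq-cX^2 .
\]
Also $\|\dot x\|\leq C(X+E)$. Together with~\eqref{eq:Edot}, this gives
\[
 \dot X\leq-cX+CE,\qquad\epsilon\dot E\leq-cE+C\epsilon(X+E).
\]
Integrating both inequalities yields $\int_0^tE\leq C\epsilon(1+\int_0^tE)$. So there is $\epsilon_1>0$ such that $\int_0^\infty E\leq C\epsilon$ for all $\epsilon\leq\epsilon_1$. For these $\epsilon$, the claim follows from~\eqref{eq:edot} with $b=a$.

Now let $\epsilon>\epsilon_1$. By Lemma~\ref{lem:dissipation}, the $|\cdot|_a$-distance from $x^\star(t)$ to a fixed zero of $F$ does not increase. As $x$ is bounded, $E_x(t)\leq C(E_x(0)+1)\leq C(E_x(0)+\epsilon/\epsilon_1)$.

\subsection{Proof of Proposition~\ref{prop:drift}}

At the state $\col(0,\underline\omega\one,0)$, the correction $z^0(t)\geq0$ gives $\dot x=0$ and $\Phi y=a\underline\omega\one$. By~\eqref{eq:S}, $x^\star$ is constant, $Y^\star=a\underline\omega\one$, and
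\[
 \cS(g(x^\star,d))=\{s\geq0:s-z^0\in\real\psi\}=\{z^0\}.
\]
In particular $E(0)=0$ and $\chi=0$. The upper bound is~\eqref{eq:linear}. Combining it with~\eqref{eq:E} and~\eqref{eq:hausdorff} gives $\|z-z^0\|+\|r\|\leq C\epsilon(1+t)$ a.e.\ on $[0,t]$. So there is $c_0>0$ such that $\epsilon(1+t)\leq c_0$ implies
\begin{equation}
 v_4>0,\qquad|\psi^\top P(z-z^0)|\leq\frac{1}{2k_3}\quad\text{a.e.\ on }[0,t].
 \label{eq:near}
\end{equation}

Let $\tilde Y:=Y-Y^\star\geq0$. The first inequality in~\eqref{eq:near} and~\eqref{eq:cone} give $\tilde Y_4=0$. Since $\psi^\top\Phi=0$ and $\psi^\top\one=0$, \eqref{eq:cone} also gives $\psi^\top\tilde Y=\epsilon\psi^\top P\dot z$. With $\lambda:=\col(1,1,1,-3)$ we obtain
\[
 \lambda^\top\tilde Y=\one^\top\tilde Y\geq|\psi^\top\tilde Y|=\epsilon|\psi^\top P\dot z| .
\]
Up to a constant, $\psi^\top Pz^0$ equals $(\sin t)/k_3$. By~\eqref{eq:near} and continuity, $\psi^\top Pz$ changes by at least $1/k_3$ between consecutive extrema of the sine. The interval $[0,t]$ contains at least $t/\pi-2$ such subintervals, so
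\[
 \int_0^t\lambda^\top\tilde Y\,ds\geq\frac{\epsilon}{k_3}\Bigl(\frac t\pi-2\Bigr).
\]
By~\eqref{eq:balance} and Proposition~\ref{prop:bounded}, the same integral is at most $CE_x(t)+C\epsilon$. This proves the lower bound. The last claim follows by taking $t=c_0/\epsilon-1$.

\subsection{Proof of Proposition~\ref{prop:exponential}}

We choose three parameters in order: a small $\delta>0$, a large even $m$, and a small $\mu\in(0,1)$. The network will have $M=I$ and $D=\delta I$, so that $\rho_\star=\delta(1-\kappa)^2/(4\kappa)$.

\emph{A planar system.}
Identify $\real^2$ with $\mathbb C$. For a unit vector $\nu(t)$, consider
\begin{equation}
 \ddot\alpha+a_0\dot\alpha=(I-\nu\nu^\top)\bigl((a_0-\delta)\dot\alpha-\alpha\bigr),
 \label{eq:planar}
\end{equation}
where $a_0:=\kappa/\delta$. Let $\Omega:=(\sqrt{2-\kappa}-1)^{1/2}$, $t_{\rm p}:=2\pi/\Omega$, and
\[
 \mathcal Q(s):=\operatorname{Re}\bigl[(s^2+\delta s+1)\,\overline{s(s+a_0)}\bigr].
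\]
Uniformly for bounded real $\sigma$,
\begin{align*}
 &\mathcal Q(\delta\sigma+\mathrm i\Omega)\\
 &\quad=(1-\Omega^2)(\kappa\sigma-\Omega^2)+\kappa\Omega^2(2\sigma+1)+O(\delta^2)\\
 &\quad=(1+\Omega^2)(\kappa\sigma-\Omega^4)+O(\delta^2).
\end{align*}
Now $\Omega^4=(1-\kappa)^2/(1+\sqrt{2-\kappa})^2>\beta(1-\kappa)^2/4$. By the intermediate value theorem, we can fix $\delta$ so small that $\mathcal Q$ has a root $s$ with $\operatorname{Im}s=\Omega$ and $\operatorname{Re}s>\beta\rho_\star$.

Take $\nu(t)=\e^{\mathrm i\Omega t}$ and $\alpha(t)=\e^{st}/(s^2+\delta s+1)$. The denominator has positive imaginary part, so it is nonzero. Then $\ddot\alpha+\delta\dot\alpha+\alpha$ is parallel to $\nu$. Since $\mathcal Q(s)=0$, the vector $\ddot\alpha+a_0\dot\alpha$ is orthogonal to $\nu$. These two facts give~\eqref{eq:planar}. So the monodromy matrix of~\eqref{eq:planar} has spectral radius larger than $\e^{\beta\rho_\star t_{\rm p}}$.

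This spectral radius depends continuously on the coefficients in $L^1(0,t_{\rm p})$. We can therefore fix an even $m$ such that the strict inequality persists when $\nu(t)$ is replaced by $\nu_i:=\e^{2\pi\mathrm i\,i/m}$ on each slot $[it_{\rm p}/m,(i+1)t_{\rm p}/m)$. Indices $i$ are taken modulo $m$.

\emph{The network.}
Take $n=m+3$, $M=T=I$, $D=\delta I$ (no GFL droop), and $R=I/\mu$. Let $\mathbf u:=\mathbf e_1+\mathbf e_2+\mathbf e_3$. Let $\cH\subset\real^n$ be the plane of vectors supported on $\{1,2,3\}$ with zero sum, and identify it isometrically with $\mathbb C$. The vectors
\[
 \phi_i:=\tfrac{1-\mu}{3}(\mathbf u+\nu_i)+\mu\,\mathbf e_{3+i},\qquad i=1,\ldots,m,
\]
are nonnegative, have unit sum, and are linearly independent. Join generators $1,2,3$ pairwise with susceptance $1/3$, and join GFL bus $i$ to generator $l$ with susceptance $\mu(\phi_i)_l$. The network is connected, $\Phi$ has rows $\phi_i^\top$, $\Gamma\succ0$, and
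\[
 \Br=\Pi_\cH+\mu\bigl(\diag(\Phi^\top\one)-\Phi^\top\Phi\bigr),
\]
where $\Pi_\cH$ is the Euclidean projector onto $\cH$. Thus $a=\kappa a_\star\to a_0$ as $\mu\to0$.

\emph{The input.}
With limits $\pm1$, the map $y^\star=\proj_\cK$ is odd. It is locally affine outside a finite union of hyperplanes, which we take symmetric about the origin. Since $\Phi$ has full row rank, $\cK$ has a face on whose relative interior exactly the buses $i$ and $i+m/2$ are at a limit. The sum of this relative interior and the relative interior of its normal cone is a nonempty open set. On it, the derivative of $y^\star$ is the projector $\Theta_i$ onto $\{\phi_i,\phi_{i+m/2}\}^\perp$. For $1\leq i\leq m/2$, choose $g_i$ in that set and off the hyperplanes, and put $g_{i+m/2}:=-g_i$.

Let $g^0(t)$ equal $g_i$ during the first fraction $1-\mu$ of slot $i$, and let it move linearly to $g_{i+1}$ during the rest. This curve is Lipschitz, meets the hyperplanes finitely often per period, and satisfies $g^0(t+t_{\rm p}/2)=-g^0(t)$. Define
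\[
 \omega^\star(t):=\int_{-\infty}^t\e^{-a(t-t')}y^\star(g^0(t'))\,dt',
\]
$\theta^\star(t):=\int_0^tU\omega^\star dt'$, and $p^\star:=0$. The function $\omega^\star$ changes sign after half a period, so $x^\star$ is periodic. Set $d_2:=R^{-1}\omega^\star$, and define $d_1$ by $g(x^\star,d)=g^0$. Then $d$ is Lipschitz and periodic, and $x^\star$ solves~\eqref{eq:ideal}.

\emph{Amplification.}
The field $F(\cdot,d(t))$ is globally Lipschitz, and it is differentiable at $x^\star(t)$ for a.e.\ $t$. By Gr\"onwall's inequality and dominated convergence, the directional derivatives of the ideal flow along $x^\star$ exist and solve
\begin{gather*}
 \dot\vartheta=Uw,\qquad\dot q=-q-\mu w,\\
 \dot w=-aw+\Theta(t)\bigl((a-\delta)w-\Br\col(\vartheta,0)+q\bigr).
\end{gather*}
Here $\Theta(t)$ is the derivative of $y^\star$ at $g^0(t)$. It has norm at most one, and it equals $\Theta_i$ on a fraction $1-\mu$ of slot $i$.

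As $\mu\to0$, $\Theta_i$ tends to the projector onto $\{\mathbf u,\nu_i\}^\perp$, so the coefficients converge in $L^1(0,t_{\rm p})$. The limit system leaves $\{\col(U\alpha,w,0):\alpha,w\in\cH\}$ invariant. On this subspace it is~\eqref{eq:planar} with the piecewise constant $\nu$. Hence, for small $\mu$, the monodromy matrix $\Psi$ of the variational equation has spectral radius larger than $\e^{\beta\rho_\star t_{\rm p}}$. It follows that $\|\Psi^j\|>\e^{\beta\rho_\star jt_{\rm p}}$ for all $j\geq1$.

Fix $j$ and displace $x^\star(0)$ along a direction that attains $\|\Psi^j\|$. For every sufficiently small displacement, the ideal trajectory $\hat x$ from the displaced state $x(0)$ satisfies
\[
 \|\hat x(jt_{\rm p})-x^\star(jt_{\rm p})\|>\e^{\beta\rho_\star jt_{\rm p}}E_x(0).
\]
By Proposition~\ref{prop:main}(a), applied to $x$ and $\hat x$, we have $x(jt_{\rm p})\to\hat x(jt_{\rm p})$ as $\epsilon\to0^+$. The inequality above is strict, so the claim follows.

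\end{document}
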